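# Exponential Invariance Guarantees for Gaussian Process State Space Models Without the Markov Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We certify probabilistic controlled invariant sets for Gaussian process state space models whose transition function is drawn once from the posterior and then kept fixed. We assume linear feedback, nondegenerate Gaussian process noise, and a measurable Gaussian process of bounded variance, but no smoothness. Suppose a compact convex set containing the origin of $\mathbb R^n$ is robustly invariant when the uncertainty covariance is inflated by a factor $c\ge4n$. Then at each time the state lies outside the set with probability at most $8nM(4c/n)^{n/2}e^{-c/2}$, where $M$ is the volume of the set in units of the noise. For fixed $n\ge2$ and large $c$, this is sharp in the worst case up to a factor polynomial in $c$. The earlier bound $n/c$ holds when the function is redrawn at every step, and we show that it can fail otherwise. Sets and controllers are computed by semidefinite programming.

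## I. Introduction

A Gaussian process state space model (GPSSM) describes an unknown transition function by a posterior distribution learned from data [2]. Using such a model in a safety critical task requires turning its one-step uncertainty into a guarantee that remains valid however long the system runs. Probabilistic invariant sets [3] serve this purpose: a trajectory started in such a set is found there at each later time with probability at least $p$.

For linear systems, Hewing et al. [4] obtained probabilistic invariant sets from robust ones. This correspondence was extended to GPSSMs in [5]. Griffioen, Zhong, Arcak, Zamani, and Caccamo [1] developed it into a semidefinite program (SDP) for the set and a feedback gain. Their condition inflates the uncertainty covariance by the Chebyshev multiplier $c=n/(1-p)$. Logarithmic dependence on $1-p$ is known for reachable sets under sub-Gaussian noise [6]–[8], and correlated disturbances with known moment bounds are treated in [9].

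These results need information about the distribution of the disturbance along the trajectory. A GPSSM provides it directly if the function is redrawn at every step, which is the Markov approximation. A physical plant has a single transition function, so the state is correlated with the function being evaluated at it [10], [11]. Existing guarantees for a fixed function use Lipschitz conditions [12], [13] or a bound on a reproducing kernel norm [14], [15]. They control the model error on a bounded region, which a system driven by Gaussian noise eventually leaves. In [13], for example, the failure probability accumulates from step to step.

In this paper, we prove a guarantee for a fixed function that is uniform in time and uses no smoothness. Nondegenerate process noise limits how precisely the state can locate the large values of the unknown function. We combine this observation with an estimate on excursions outside the set. The results are as follows.

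- For compact convex sets containing the origin, the multiplier $n/(1-p)$ can be replaced by $2\Lambda+2n\log(8\Lambda/n)$. Here $\Lambda=\max\{n,\log\frac{8nM}{1-p}\}$, and $M$ is the volume of the set in noise units (Theorem 1).
- For fixed $n\ge2$, the leading term $2\log\frac{M}{1-p}$ is asymptotically optimal in the worst case, including the constant $2$ (Theorem 2).
- The resulting SDP admits every design admitted in [1]. If that design has level $p\ge3/4$, its violation probability is at most $8nM(4/(1-p))^{n/2}e^{-n/(2(1-p))}$ (Theorem 3).
- The guarantee of [1], which does not involve $M$, can fail with probability arbitrarily close to one when the function is fixed (Proposition 3).

Section II describes the model and the problem. Section III proves the invariance theorem and its sharpness. Section IV treats controller design, Section V compares multipliers for the quadrotor of [1], and Section VI concludes.

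**Notation.** The Minkowski sum is written $\oplus$. We set $\mathcal E(0,S)\triangleq\{S^{1/2}s:\|s\|_2\le1\}$ and $\|v\|_{S^{-1}}\triangleq(v^TS^{-1}v)^{1/2}$. The variable $\chi$ is the Euclidean norm of a standard normal vector in $\mathbb R^n$, and $\Phi$ is the standard normal distribution function. Logarithms are natural.

## II. Gaussian Process State Space Models

### A. Prior and Posterior Model

As in [1], let $x_{k+1}=g(x_k,u_k)+w_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The noise $w_k\sim\mathcal N(0,Q)$ is i.i.d. and independent of $g$, with $Q=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_n^2)\succ0$. The prior mean of $g$ is $Ax+Bu$. Its components are independent Gaussian processes (GPs) whose kernels satisfy $k_i(\hat x,\hat x)\le\kappa_i$ for all $\hat x=(x,u)$. This includes the stationary kernels of [1].

Given $N$ noisy samples, let $K_i$ be the Gram matrix, $\bar k_i(\hat x)$ the vector of covariances with the training inputs, and $y_i-\bar y_i$ the vector of outputs minus prior means. The posterior is
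$$g(\hat x)=Ax+Bu+\hat\mu(\hat x)+\bar g(\hat x),\qquad \hat\mu_i(\hat x)=\bar k_i(\hat x)^T(K_i+\sigma_i^2I_N)^{-1}(y_i-\bar y_i).$$
Here $\bar g$ is a centered GP with $\mathrm{Cov}[\bar g(\hat x)]\preceq\bar K\triangleq\mathrm{Diag}(\kappa_1,\dots,\kappa_n)$. We assume that the processes are jointly measurable, as can be arranged for any continuous kernel. The Cauchy–Schwarz argument of [1, Lemma 1] uses only $k_i(\hat x,\hat x)\le\kappa_i$ and gives
$$\|\hat\mu(\hat x)\|_2^2\le\phi\triangleq\sum_{i=1}^n\kappa_i(y_i-\bar y_i)^T(K_i+\sigma_i^2I_N)^{-1}(y_i-\bar y_i).\tag{1}$$

### B. Fixed and Resampled Dynamics

Trajectories are generated by
$$x_{k+1}=Ax_k+Bu_k+\hat\mu(x_k,u_k)+\bar g_k(x_k,u_k)+w_k.\tag{2}$$
In the *fixed model*, $\bar g_k=\bar g$ for all $k$. This gives the exact posterior distribution of the trajectory. In the *resampled model*, the $\bar g_k$ are independent copies of $\bar g$.

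The analysis in [1] uses that $\bar g_k(x_k,u_k)$ has mean zero given $x_k$. This is true in the resampled model. It need not be true in the fixed model, where $x_k$ was itself produced by $\bar g$.

### C. Problem Formulation

Let $X\triangleq\{x:\beta_i^Tx\le1,\ i\le n_x\}$ and $U\triangleq\{u:\zeta_i^Tu\le1,\ i\le n_u\}$.

**Problem 1.** For the fixed model, find a feedback $u_k=Lx_k$ and a set of initial states from which
$$\Pr(x_k\in X,\ u_k\in U)\ge p\quad\forall k\ge0,\tag{3}$$
with a certified level $p$ as close to one as possible.

Theorems 3 and 4 of [1] assert (3) for $x_0\in\mathcal E(0,S)$ when $\eta\in(0,1)$, $S\succ0$, and $L$ satisfy
$$(A+BL)S(A+BL)^T\preceq\eta S,\qquad S\succeq\frac{2}{(1-\sqrt\eta)^2}\Big(\phi I_n+\frac{n}{1-p}(\bar K+Q)\Big),\tag{4}$$
$$\beta_i^TS\beta_i\le1\ \ (i\le n_x),\qquad \zeta_i^TLSL^T\zeta_i\le1\ \ (i\le n_u).\tag{5}$$

## III. Probabilistic Positive Invariance

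### A. Setting and Two Lemmas

We study the system
$$z_{k+1}=\mathcal Az_k+d_k+v_k,\qquad v_k\triangleq h_k(z_k)+w_k,\tag{6}$$
with deterministic $z_0\in\mathbb R^n$.

**Assumption 1.** There are a $\sigma$-algebra $\mathcal G$, matrices $\Sigma\succeq Q\succ0$, and a set $D\ni0$ such that:

1. Each $h_k:\mathbb R^n\to\mathbb R^n$ is a random field, jointly measurable with respect to $\mathcal G$ and the Borel sets. For each fixed $z$, the vector $h_k(z)$ is centered Gaussian with $\mathrm{Cov}[h_k(z)]+Q\preceq\Sigma$.
2. The $w_k\sim\mathcal N(0,Q)$ are i.i.d. and independent of $\mathcal G$.
3. The term $d_k\in D$ is measurable with respect to $\mathcal F_k\triangleq\sigma(\mathcal G,w_0,\dots,w_{k-1})$.

The dependence of $h_k(z)$ across $z$ and $k$ is arbitrary, so both models of Section II-B are covered. Write
$$s_k\triangleq\|v_k\|_{\Sigma^{-1}},\qquad q\triangleq\sqrt{\det(2\pi Q)}.$$

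The first lemma replaces evaluation at the state by an integral over the state space. The same change of measure underlies maximal leakage bounds [16] and the analysis of smoothed adversaries [17].

**Lemma 1.** Let Assumption 1 hold, and let $F(z,s)\ge0$ be measurable and nondecreasing in $s$. For $k\ge1$, define the $\mathcal G$-measurable variable
$$\mathcal I_k\triangleq\frac1q\iint F\big(z,\|h_k(z)+w\|_{\Sigma^{-1}}\big)\,\mathcal N(0,Q)(dw)\,dz.$$
Then $\mathbb E[F(z_k,s_k)\mid\mathcal G]\le\mathcal I_k$ and $\mathbb E[\mathcal I_k]\le q^{-1}\int\mathbb E[F(z,\chi)]\,dz$.

*Proof.* The vector $z_k-w_{k-1}$ is $\mathcal F_{k-1}$-measurable, and $w_{k-1}$ is independent of $\mathcal F_{k-1}$. Hence the density of $z_k$ given $\mathcal F_{k-1}$, and therefore given $\mathcal G$, is at most $1/q$. Since $w_k$ is independent of $\mathcal F_k$, the first inequality follows.

For fixed $z$, the vector $\Sigma^{-1/2}(h_k(z)+w_k)$ is centered Gaussian with covariance at most $I_n$. Its norm is thus stochastically dominated by $\chi$. Tonelli's theorem gives the second inequality. ∎

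The second lemma is the Auerbach basis bound on total sensitivity; see [18]. We include the proof.

**Lemma 2.** Let $\alpha_0,\dots,\alpha_{k-1}$ be seminorms on $\mathbb R^n$ whose sum $H$ is a norm. Then $\sum_j\max_{H(\theta)=1}\alpha_j(\theta)\le n$.

*Proof.* Choose $\theta_1,\dots,\theta_n$ on the unit sphere of $H$ to maximize $|\det[\theta_1\cdots\theta_n]|$. By Cramer's rule, every $\theta$ on this sphere is a combination of the $\theta_i$ with coefficients in $[-1,1]$. Hence $\max_{H(\theta)=1}\alpha_j(\theta)\le\sum_i\alpha_j(\theta_i)$. Summing over $j$ gives the bound $\sum_iH(\theta_i)=n$. ∎

### B. A Sufficient Condition

**Theorem 1.** Let Assumption 1 hold, let $c\ge4n$, and let $Z\ni0$ be a compact convex set satisfying
$$\mathcal AZ\oplus D\oplus\mathcal E(0,c\Sigma)\subseteq Z.\tag{7}$$
Define
$$M\triangleq\frac{\mathrm{vol}(Z)}{\sqrt{\det(2\pi Q)}},\qquad \varepsilon(c,M)\triangleq8nM\Big(\frac{4c}{n}\Big)^{n/2}e^{-c/2}.\tag{8}$$
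Then for every $z_0\in Z$,
$$\Pr(z_k\notin Z)\le\varepsilon(c,M)\quad\forall k\ge0.\tag{9}$$
If $h_k=h$ for all $k$, then moreover
$$\mathbb E\Big[\sup_{k\ge0}\Pr(z_k\notin Z\mid\mathcal G)\Big]\le\varepsilon(c,M).\tag{10}$$

Inequality (10) separates model uncertainty from process noise. By Markov's inequality, with probability at least $1-\delta$ the plant that is drawn has violation probability at most $\varepsilon(c,M)/\delta$ at every time.

To obtain a prescribed level $p$, it suffices that (7) holds with
$$c=2\Lambda+2n\log\frac{8\Lambda}{n},\qquad\Lambda\triangleq\max\Big\{n,\log\frac{8nM}{1-p}\Big\}.\tag{11}$$
Indeed, put $y=2\Lambda/n\ge2$. Then $t=c/n=y+2\log(4y)$ lies in $[4,4y^2]$, so $t-\log(4t)\ge y$. This implies $\varepsilon(c,M)\le1-p$.

*Proof of Theorem 1.* For $k\ge1$, define
$$e_k\triangleq\sum_{j<k}\mathcal A^{k-1-j}v_j,\qquad R_k\triangleq\bigoplus_{j<k}\mathcal A^{k-1-j}\mathcal E(0,\Sigma).$$
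The support function of $R_k$ is $H_k=\sum_{j<k}\alpha_{kj}$, where $\alpha_{kj}(\theta)\triangleq\|\Sigma^{1/2}(\mathcal A^{k-1-j})^T\theta\|_2$. It is a norm because $\Sigma\succ0$. Let
$$\rho_k\triangleq\min\{t\ge0:e_k\in tR_k\}=\max_{H_k(\theta)=1}\theta^Te_k.$$

*Step 1: location of the state.* Iterating (7) from $z_0$ with the realized $d_j$ gives $(z_k-e_k)+\sqrt cR_k\subseteq Z$. Iterating from $0$ with $d_j=0$ gives $\sqrt cR_k\subseteq Z$. Put $t=\rho_k/\sqrt c$. If $t\le1$, then $z_k\in Z$. If $t>1$, then
$$z_k=(z_k-e_k+e_k/t)+(t-1)e_k/t\in Z\oplus(t-1)Z=tZ.$$
In both cases,
$$z_k\in\max\{1,\rho_k/\sqrt c\}\,Z.\tag{12}$$

*Step 2: bounding $\rho_k$ by past disturbances.* Set
$$\lambda\triangleq1-\frac{2n}{c},\qquad\gamma\triangleq\frac{n}{\lambda c}\le\frac12,\qquad\psi(t)\triangleq e^{\lambda(t^2-c)/2}.$$
The function $\psi$ is convex and increasing on $[0,\infty)$. By (12),
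$$z_k\notin Z\implies\psi(\rho_k)>1.\tag{13}$$
At a maximizing $\theta$ we have $\rho_k\le\sum_j\alpha_{kj}(\theta)s_j$, and the weights sum to one. Let $\omega_{kj}\triangleq\max_{H_k(\theta)=1}\alpha_{kj}(\theta)$, which is deterministic. Jensen's inequality and Lemma 2 give
$$\psi(\rho_k)\le\sum_{j<k}\omega_{kj}\psi(s_j),\qquad\sum_{j<k}\omega_{kj}\le n.\tag{14}$$

*Step 3: bounding the disturbance by $\rho_j$.* Lemma 1 gives no finite bound for $\psi(s_j)$ itself, because the state space has infinite volume. We therefore localize. Define
$$t(s)\triangleq\max\{1,(2n\psi(s))^{\gamma/n}\},\qquad F(z,s)\triangleq\psi(s)\,\mathbf 1\{z\in t(s)Z\}.$$
The function $F$ is nondecreasing in $s$. We claim that for $j\ge1$,
$$\psi(s_j)\le\frac{\psi(\rho_j)}{2n}+F(z_j,s_j).\tag{15}$$
This is immediate unless $\psi(\rho_j)<2n\psi(s_j)$. In that case, the inequality $u\le e^{(u^2-1)/2}$ yields
$$\rho_j/\sqrt c\le\psi(\rho_j)^{\gamma/n}\le t(s_j).$$
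By (12), $z_j\in t(s_j)Z$. Hence $F(z_j,s_j)=\psi(s_j)$, which proves (15).

Let $\mathcal I_j$, $j\ge1$, be the variables of Lemma 1 for this $F$. Since $\mathrm{vol}(tZ)=t^n\mathrm{vol}(Z)$,
$$\mathbb E[\mathcal I_j]\le M\big(\mathbb E[\psi(\chi)]+(2n)^\gamma\,\mathbb E[\psi(\chi)^{1+\gamma}]\big).$$
We have $\mathbb E[e^{a\chi^2/2}]=(1-a)^{-n/2}$ for $a<1$, and $\lambda(1+\gamma)=1-n/c$. Therefore
$$\mathbb E[\psi(\chi)]=\varepsilon_0\triangleq\Big(\frac{e^2c}{2n}\Big)^{n/2}e^{-c/2},\qquad\mathbb E[\psi(\chi)^{1+\gamma}]=\Big(\frac2e\Big)^{n/2}\varepsilon_0.$$
Also $(e/2)^n\ge e(1-\log2)n\ge n/2$, so $(2n)^{1/2}(2/e)^{n/2}\le2$. It follows that
$$\mathbb E[\mathcal I_j]\le3M\varepsilon_0\quad\forall j\ge1.\tag{16}$$

For $j=0$, put $\mathcal I_0\triangleq\mathbb E[\psi(s_0)\mid\mathcal G]$. Since $z_0$ is deterministic, $\mathbb E[\mathcal I_0]\le\varepsilon_0$. The inclusions $Z\supseteq\mathcal E(0,cQ)\supseteq Q^{1/2}[-2,2]^n$ show that $M\ge1$, so $\mathbb E[\mathcal I_0]\le M\varepsilon_0$.

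*Step 4: closing the recursion.* Let $m_k\triangleq\mathbb E[\psi(\rho_k)\mid\mathcal G]$ for $k\ge1$, and let $m_0\triangleq0$. By (14), (15), and Lemma 1,
$$m_k\le\sum_{j<k}\omega_{kj}\Big(\frac{m_j}{2n}+\mathcal I_j\Big).\tag{17}$$
Taking expectations and using (16), induction gives $\mathbb E[m_k]\le6nM\varepsilon_0$ for all $k$. Together with (13) and $e^2/2<4$, this proves (9).

If $h_k=h$, then $\mathcal I_j=\mathcal I_1$ for all $j\ge1$. Induction in (17) gives $\sup_km_k\le2n(\mathcal I_0+\mathcal I_1)$ almost surely. The right-hand side has expectation at most $8nM\varepsilon_0$, which proves (10). ∎

In the resampled model, the factor $M$ is unnecessary. The next proposition follows from a standard Gaussian comparison, and its exponential bound is of the kind found in [6], [7]. It also recovers the bound $n/c$ of [1] while allowing $d_k$ to depend on the state, whereas the proof in [1] treats $d_k$ as nonrandom.

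**Proposition 1.** Let Assumption 1 hold with independent fields $h_k$ and with $d_k$ a deterministic function of $z_k$. Let $Z\ni0$ be a compact convex set satisfying (7) for some $c>n$. Then for $z_0\in Z$ and all $k$,
$$\Pr(z_k\notin Z)\le\min\Big\{\frac nc,\ \Big(\frac{ec}{n}\Big)^{n/2}e^{-c/2}\Big\}.\tag{18}$$

*Proof.* Given $(h_i,w_i)_{i<j}$, the vector $v_j$ is centered Gaussian with some covariance $\Sigma_j\preceq\Sigma$. Let $\xi_j$ be independent standard normal vectors, independent of the system. Then the vectors $\tilde v_j\triangleq v_j+(\Sigma-\Sigma_j)^{1/2}\xi_j$ are i.i.d. $\mathcal N(0,\Sigma)$.

The sum $\sum_{j<k}\mathcal A^{k-1-j}\tilde v_j$ has distribution $\mathcal N(0,P_k)$, where $\theta^TP_k\theta=\sum_j\alpha_{kj}(\theta)^2\le H_k(\theta)^2$. Thus $\rho_k\le\|e_k\|_{P_k^{-1}}$. Averaging the sum over the $\xi_j$ returns $e_k$, so Jensen's inequality gives $\mathbb E[\varphi(\rho_k)]\le\mathbb E[\varphi(\chi)]$ for every convex increasing $\varphi\ge0$.

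Inclusion (12) holds for any $c>0$. Markov's inequality with $\varphi(t)=t^2$ and with $\varphi(t)=e^{(1-n/c)t^2/2}$ now gives (18). ∎

### C. Sharpness

A condition of the form (7) is necessary for every choice of system matrices.

**Proposition 2.** Fix $\mathcal A$, $D$, $Q$, $\Sigma$, a compact convex set $Z$, and $p\in[1/2,1)$. Suppose $\Pr(z_1\in Z)\ge p$ for all $z_0\in Z$ and all systems satisfying Assumption 1. Then (7) holds with $c=\Phi^{-1}(p)^2$.

*Proof.* Let $h_0$ be constant in $z$ with distribution $\mathcal N(0,\Sigma-Q)$, and let $d_0=d\in D$. Then $z_1\sim\mathcal N(\mathcal Az_0+d,\Sigma)$. Every half-space containing $Z$ has probability at least $p$, so
$$\theta^T(\mathcal Az_0+d)+\Phi^{-1}(p)\sqrt{\theta^T\Sigma\theta}\le\max_{z\in Z}\theta^Tz\quad\forall\theta.$$
This is (7) written with support functions. ∎

Since $\Phi^{-1}(p)^2\sim2\log\frac1{1-p}$ as $p\to1$, this accounts for the dependence of (11) on $p$. We next show that the dependence on $M$ is also needed. Under (7), the smallest possible value of $M$ is $M_0(c)\triangleq(c/2)^{n/2}/\Gamma(1+n/2)$, corresponding to $Z=\mathcal E(0,cQ)$.

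**Theorem 2.** For each $n\ge2$ there is a constant $C$ with the following property. For all $c\ge C$ and $\bar M\ge M_0(c)$, there are a system and a set $Z$ satisfying the hypotheses of Theorem 1 with $M\le\bar M$, a state $z_0\in Z$, and a time $T$ such that
$$\Pr(z_T\notin Z)\ge C^{-1}\min\big\{1,\ \bar M\,c^{-(n+7)/2}e^{-c/2}\big\}.\tag{19}$$
In this system, $h_k=h$ is one stationary GP and $d_k$ is a fixed deterministic function of $z_k$.

The system scans the unknown function, stops where it finds a large value, and remains there.

*Proof.* Let $c\ge4n$ and let $J\in[1,e^c]$ be an integer. Set
$$r=\sqrt c,\quad\tau=\frac1r,\quad\sigma=\frac1{2c},\quad\Delta=4r,\quad\ell=32c^2\Delta,\quad T=J+2.$$

*Step 1: construction.* Denote the first two coordinates of $z$ by $a$ and $b$. For a two-sided Brownian motion $W$, let
$$G(b)\triangleq\frac{W(b+\ell)-W(b)}{\sqrt\ell}.$$
This GP has the stationary kernel $\mathrm{tri}((b-b')/\ell)$, where $\mathrm{tri}(t)\triangleq\max\{0,1-|t|\}$. The values $G(j\ell)$, $j\in\mathbb Z$, are i.i.d. standard normal. Take
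$$\mathcal A=0,\quad h(z)=(G(b),0,\dots,0)^T,\quad Q=\mathrm{Diag}(\sigma^2,1,\dots,1),\quad\Sigma=\mathrm{Diag}(1+\sigma^2,1,\dots,1).$$

For $1\le j\le J+1$, call $\{|b-j\ell|<\Delta/2\}$ *scan cell* $j$, and call $\{|b-j\ell-\Delta|<\Delta/2\}$ *rest cell* $j$. These cells are disjoint. Let $d_k=(0,f(a_k,b_k),0,\dots,0)^T$, where
$$f(a,b)\triangleq\begin{cases}(j+1)\ell,&b\text{ in scan cell }j,\ a\le r+5\tau,\\(j-1)\ell+\Delta,&b\text{ in scan cell }j,\ a>r+5\tau,\\ j\ell+\Delta,&b\text{ in rest cell }j,\\0,&\text{otherwise.}\end{cases}$$
Since $0\le f\le T\ell$ and $r\sqrt{1+\sigma^2}\le r+\tau$, condition (7) holds for
$$D=\{0\}\times[0,T\ell]\times\{0\}^{n-2},\qquad Z=[-r-\tau,r+\tau]\times[-T\ell-r,T\ell+r]\times[-r,r]^{n-2}.$$
As $\ell=128c^{5/2}$, we have $M\le C_1Jc^{(n+6)/2}$, with $C_1$ depending only on $n$. The initial state is $z_0=(0,\ell,0,\dots,0)^T$.

*Step 2: a likely event.* Let $\Omega_0$ be the event on which both of the following hold.

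- For $0\le k<T$, the first two components of $w_k$ have absolute values less than $\tau$ and $\Delta/2$, respectively.
- For $1\le j\le J$, we have $|G(b)-G(j\ell)|\le\tau$ whenever $|b-j\ell|\le2\Delta$.

Each noise condition fails with probability at most $2e^{-2c}$, since $\tau^2/(2\sigma^2)=\Delta^2/8=2c$. The condition on $G$ at index $j$ can fail only if one of four Brownian segments of duration $2\Delta$ moves by more than $\tau\sqrt\ell/2$. By the reflection principle, this has probability at most $8e^{-\tau^2\ell/(16\Delta)}=8e^{-2c}$. Hence $\Omega_0$ fails with probability at most $12Te^{-2c}\le36e^{-c}$.

*Step 3: the trajectory on $\Omega_0$.* Let $1\le k\le J$. If $a_0,\dots,a_{k-1}\le r+5\tau$, then by induction $b_k$ lies in scan cell $k+1$ and $|a_k-G(k\ell)|\le2\tau$.

Suppose $\max_{1\le j\le J}G(j\ell)>r+7\tau$. Then there is a first $k\in[1,J]$ with $a_k>r+5\tau$, and it satisfies $G(k\ell)>r+3\tau$. The values $b_{k+1},\dots,b_{J+1}$ all lie in rest cell $k$. Therefore $a_T\ge G(k\ell)-2\tau>r+\tau$. With $\nu\triangleq1-\Phi(r+7/r)$, we obtain
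$$\Pr(z_T\notin Z)\ge\Pr(a_T>r+\tau)\ge1-(1-\nu)^J-36e^{-c}.\tag{20}$$

*Step 4: choice of $J$.* The Gaussian tail bound gives $\nu\ge C_2^{-1}c^{-1/2}e^{-c/2}$ for an absolute constant $C_2$. For large $c$ we have $36e^{-c}\le\nu/4$. Since $1-(1-\nu)^J\ge\frac12\min\{1,J\nu\}$, the right-hand side of (20) is then at least $\frac14\min\{1,J\nu\}$.

If $\bar M\ge C_1c^{(n+6)/2}$, take $J=\lfloor\min\{e^c,\bar M/(C_1c^{(n+6)/2})\}\rfloor$. This gives $M\le\bar M$ and (19).

Otherwise, use instead $\mathcal A=0$, $h=0$, $D=\{0\}$, $\Sigma=Q$, and $Z=\mathcal E(0,cQ)$. Then $M=M_0(c)\le\bar M$, and $\Pr(z_1\notin Z)=\Pr(\chi^2>c)\ge e^{-c/2}$ because $n\ge2$. This again gives (19). ∎

By Theorems 1 and 2, for fixed $n\ge2$ and large $c$, the worst violation probability subject to $M\le\bar M$ is $\min\{1,\bar Me^{-c/2}\}$ up to factors polynomial in $c$. Taking logarithms shows that the leading term of (11) cannot be reduced.

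## IV. Safety Controller Design

Under $u_k=Lx_k$, both versions of (2) satisfy Assumption 1 with
$$\mathcal A=A+BL,\quad d_k=\hat\mu(x_k,Lx_k),\quad h_k(z)=\bar g_k(z,Lz),\quad D=\mathcal E(0,\phi I_n),\quad\Sigma=\bar K+Q.$$
We enforce (7) for an ellipsoid by the usual S-procedure and the substitution $Y=LS$ [19].

**Theorem 3.** Suppose $S\succ0$, $Y$, and $r,\tau_1,\tau_2,\tau_3\ge0$ satisfy
$$\begin{bmatrix}S&AS+BY&\sqrt\phi\,I_n&r\Sigma^{1/2}\\(AS+BY)^T&\tau_1S&0&0\\\sqrt\phi\,I_n&0&\tau_2I_n&0\\r\Sigma^{1/2}&0&0&\tau_3I_n\end{bmatrix}\succeq0,\qquad\tau_1+\tau_2+\tau_3\le1,\tag{21}$$
$$\beta_i^TS\beta_i\le1\ \ (i\le n_x),\qquad\begin{bmatrix}S&Y^T\zeta_i\\\zeta_i^TY&1\end{bmatrix}\succeq0\ \ (i\le n_u).\tag{22}$$
Let $L=YS^{-1}$, $c=r^2$, $x_0\in\mathcal E(0,S)$, and
$$M_S\triangleq\frac{\sqrt{\det S/\det Q}}{2^{n/2}\,\Gamma(1+n/2)}.$$

1. If $c\ge4n$, then in both the fixed and the resampled model,
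$$\Pr(x_k\in X,\ u_k\in U)\ge1-\varepsilon(c,M_S)\quad\forall k\ge0.$$
In the fixed model, (10) also holds for $Z=\mathcal E(0,S)$.
2. If $c>n$, then in the resampled model the violation probability at each time is at most the right-hand side of (18).
3. Every $(p,\eta,S,L)$ satisfying (4)–(5) gives a solution of (21)–(22) with the same $S$ and $L$ and with $c=n/(1-p)$. If $p\ge3/4$, its violation probability at each time, in either model, is at most
$$8nM_S\Big(\frac4{1-p}\Big)^{n/2}\exp\Big(-\frac{n}{2(1-p)}\Big).$$

*Proof.* Let $x\in\mathcal E(0,S)$ and $\|\xi\|_2,\|\xi'\|_2\le1$. Set $x^+=\mathcal Ax+\sqrt\phi\,\xi+r\Sigma^{1/2}\xi'$. Evaluating the quadratic form in (21) at $(S^{-1}x^+,-S^{-1}x,-\xi,-\xi')$ gives
$$\|x^+\|_{S^{-1}}^2\le\tau_1\|x\|_{S^{-1}}^2+\tau_2\|\xi\|_2^2+\tau_3\|\xi'\|_2^2\le1.$$
Hence $Z=\mathcal E(0,S)$ satisfies (7), and the volume formula for an ellipsoid gives $M=M_S$.

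By a Schur complement, (22) is equivalent to (5). Since $\max_{x\in Z}\theta^Tx=\sqrt{\theta^TS\theta}$, we have $Z\subseteq X$ and $LZ\subseteq U$. Parts 1 and 2 now follow from Theorem 1 and Proposition 1.

For part 3, take $Y=LS$, $\tau_1=\sqrt\eta$, and $\tau_2=\tau_3=(1-\sqrt\eta)/2$. By (4),
$$\frac{\mathcal AS\mathcal A^T}{\tau_1}+\frac{\phi I_n}{\tau_2}+\frac{c\Sigma}{\tau_3}\preceq\sqrt\eta\,S+(1-\sqrt\eta)S=S.$$
This is the Schur complement form of (21). If $p\ge3/4$, then $c\ge4n$, and part 1 gives the stated bound. ∎

For fixed $\tau_1$, maximizing $r$ subject to (21)–(22) is a single SDP, so no bisection over $p$ is needed. If $X$ is bounded, then $M_S\le M_X\triangleq\mathrm{vol}(X)/q$. Since $\varepsilon(c,M_X)$ is decreasing for $c\ge4n$, maximizing $r$ maximizes the certified level $1-\varepsilon(c,M_X)$. By parts 2 and 3, the certificate for the resampled model is never weaker than that of [1].

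For the fixed model, conditions (4)–(5) alone guarantee no positive level, even under the stationarity assumption of [1].

**Proposition 3.** Let $p,\epsilon\in(0,1)$. There is a GPSSM with $n=2$, $m=1$, continuous stationary kernels, and a finite data set, together with constraints $X,U$ and a solution $(\eta,S,L)$ of (4)–(5), such that in the fixed model $\Pr(x_T\in X)\le\epsilon$ for some $x_0\in\mathcal E(0,S)$ and some $T$.

*Proof.* Put $s\triangleq8(1+4/(1-p))$. Take the scanning system of Theorem 2 with $n=2$ and $J=\lfloor e^c\rfloor$. By (20), we may fix $c\ge s$ so large that $\Pr(a_T>\sqrt s)\ge1-\epsilon/2$.

We approximate this system by a posterior. Keep $Q=\mathrm{Diag}(\sigma^2,1)$, and let $A=0$, $B=0$, and $L=0$. For $\delta>0$, use the kernels
$$k_1=\mathrm{tri}\Big(\frac{b-b'}\ell\Big)\mathrm{tri}(u-u'),\qquad k_2=\delta^2\,\mathrm{tri}\Big(\frac{a-a'}\delta\Big)\mathrm{tri}\Big(\frac{b-b'}\delta\Big).$$
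The training inputs are $(\bar x,1)$ for $\bar x\in\delta\mathbb Z^2\cap[-1/\delta,1/\delta]^2$. The corresponding outputs are $(0,(1+\delta^{-2})f(\bar x))$.

On $\{u=0\}$, the first component is uncorrelated with the data, so its posterior law is that of $G(b)$. For the second component, $K_2=\delta^2I_N$. Its posterior mean is therefore the bilinear interpolant of $f$ on the grid, and its posterior variance is at most $\delta^2$. As $\delta\to0$, $g_2(x,0)\to f(x)$ in probability at every continuity point of $f$. These points include $x_0=(0,\ell)$ and almost every $x$.

Let $n_Q$ be the density of $\mathcal N(0,Q)$. The density of $(x_1,\dots,x_T)$ is
$$\mathbb E\Big[\prod_{k<T}n_Q\big(x_{k+1}-g(x_k,0)\big)\Big].$$
Since $n_Q$ is bounded and continuous, this converges almost everywhere to the trajectory density of the scanning system. Scheffé's lemma gives convergence in total variation. Fix $\delta$ such that $\Pr(a_T>\sqrt s)\ge1-\epsilon$.

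Finally, rescale the second coordinate by a factor $t>0$ in the states, data, kernels, and noise. The law of $a_T$ is unchanged, while $\kappa_2$, $\sigma_2^2$, and $\phi$ are multiplied by $t^2$. Here we use that the first component contributes zero to (1). For small $t$, we have $\phi\le1$, $\bar K+Q\preceq2I_2$, and $\|x_0\|_2\le1$.

Conditions (4)–(5) then hold with $\eta=1/4$, $S=sI_2$, $X=[-\sqrt s,\sqrt s]^2$, and $U=[-1,1]$. Nevertheless, $\Pr(x_T\in X)\le\epsilon$. ∎

The data in this example are constructed for the purpose. The example limits what (4)–(5) imply and makes no claim about typical data.

## V. Comparison for a Quadrotor

The simulated quadrotor of [1] has $n=4$, two positions in $[-5,5]$, two velocities in $[-7,7]$, and
$$Q=10^{-4}\,\mathrm{Diag}(2.6429,\ 2.5738,\ 2.3335,\ 2.5739).$$
Thus $\mathrm{vol}(X)=19600$, $M_X\le7.8\times10^9$, and $\varepsilon(c,M_X)=32M_Xc^2e^{-c/2}$. The table lists sufficient multipliers obtained by evaluating these formulas. We have not solved the SDP or run simulations.

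| Violation level $1-p$ | Multiplier of [1] (resampled model) | Multiplier of Theorem 3 (both models) |
|---|---|---|
| $5\times10^{-2}$ | $80$ | $76$ |
| $10^{-2}$ | $400$ | $80$ |
| $3\times10^{-4}$ | $13334$ | $87$ |
| $10^{-6}$ | $4\times10^6$ | $99$ |
| $10^{-9}$ | $4\times10^9$ | $113$ |

At the level $p=0.9997$ reported in [1], the ellipsoid $\mathcal E(0,c\Sigma)$ that the controller must tolerate is more than twelve times smaller along each axis.

## VI. Conclusion

For GPSSMs with nondegenerate Gaussian noise, robust invariance yields an exponentially small violation probability at every time, even when the transition function is fixed and nonsmooth. The cost is a logarithmic volume term in the multiplier, which is unavoidable in the worst case for $n\ge2$. As in [1], the guarantee concerns each time separately. For kernels with long length scales the volume term may be pessimistic, and combining it with covering arguments such as those of [12] is a natural next step. Sharpness for $n=1$ and the case of singular process noise are not settled here.
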